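# The Price of Differential Privacy in Decentralized Online Learning against Local Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2025) showed that decentralized online convex optimization can be made $(\epsilon,0)$-differentially private nearly for free when $\epsilon$ is large enough, and asked for lower bounds at the remaining privacy levels. We show that the answer depends on the *audience size* $k$, the number of local losses that may react to the current decision of any one learner. All past decisions are always visible to the adversary. For Lipschitz convex losses in dimension $d$, any connected network of $n$ learners with diameter $D$, and horizons $T$ above a large polynomial in $n$, $d$ and $1/\epsilon$, the minimax expected regret is $\Theta(n\sqrt{DT}+\sqrt{kdT/\epsilon})$. We then consider the *local* adversary, for which each loss sees the current decision of its own learner only. For linear losses over the Euclidean ball, we determine the minimax regret up to logarithmic factors for every $T\ge\max\{3,D,d/(n\epsilon)\}$. As $T$ grows, its privacy term passes from $\sqrt{ndT/\epsilon}$ through $(nd^4T^2/\epsilon^4)^{1/5}$ to $\sqrt{dT/\epsilon}$. Algorithms whose learners always agree cannot improve on the first of these rates. Our algorithms instead let a few random learners play an exaggerated version of each private update one round early. They communicate over a spanning tree with trusted links.

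## 1. Introduction

In decentralized online convex optimization (D-OCO), $n$ learners occupy the nodes of a graph. In round $t$, learner $j$ plays $x_j(t)\in\mathcal K\subseteq\mathbb R^d$ and is then shown a convex loss $f_{t,j}$. Although the learners can talk only to their neighbors, each is judged on the global loss $f_t=\sum_jf_{t,j}$, through the regret
$$R_{T,i}=\sum_{t=1}^Tf_t(x_i(t))-\min_{u\in\mathcal K}\sum_{t=1}^Tf_t(u).$$

Wang et al. (2025) require the decisions of all learners in all rounds to be jointly $(\epsilon,0)$-differentially private (DP). With the dimension displayed, their algorithm PD-FTGL has regret $\widetilde O(n(\rho^{-1/4}+d\epsilon^{-1}\rho^{1/4})\sqrt T)$, where $\rho$ is the spectral gap of the gossip matrix. This nearly matches the non-private lower bound when $\epsilon=\Omega(d\sqrt\rho)$. They leave open what is optimal for smaller $\epsilon$.

This question has a feature with no counterpart for a single learner. There are $n$ decisions in each round, and we must say which of them each loss may depend on. The users at one site naturally respond to the model they are being served, but need not know what another site is serving at that moment. We therefore let every loss depend on all past decisions, and let at most $k$ losses depend on any one current decision. The usual adaptive adversary has $k=0$, the local adversary just described has $k=1$, and an adversary that sees everything has $k=n$. The regret proof of PD-FTGL uses only the magnitude of its noise, so it covers all these cases and does not distinguish them.

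We show that they are very different. Write $\Lambda=d/\epsilon$, and let $D$ be the diameter of the graph.

- For Lipschitz convex losses and polynomially long horizons, the minimax regret is $\Theta(n\sqrt{DT}+\sqrt{k\Lambda T})$. For such horizons, privacy costs only a constant factor exactly when $\epsilon=\Omega(kd/(n^2D))$.
- Against the local adversary, if $T\ge\max\{3,D,\Lambda/n\}$, every private algorithm has worst-case regret
$$\Omega\Big(n\sqrt{DT}+\sqrt{\Lambda T}+\min\big\{\sqrt{n\Lambda T},\,(n\Lambda^4T^2)^{1/5}\big\}\Big).$$
For linear losses over the ball, this is tight up to logarithmic factors.
- In the same range, learners that always agree suffer $\Omega(\sqrt{n\Lambda T})$ against the local adversary. Thus exact consensus can cost a factor of $\sqrt n$.

Our lower bounds hide a random direction in the losses and subtract what the decisions have revealed about it. A local adversary cannot subtract what is revealed in the current round. However, a linear response at each site adds up to a quadratic penalty on the average decision, and this produces the exponent $2/5$. Our algorithms exploit the same blind spot. They update a common decision rarely, and a few learners, called *scouts*, recover the cost of waiting by acting on each update before most sites can react.

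## 2. Related Work

We review the single-learner case first, and then the decentralized one.

### 2.1. Private Online Learning with $n=1$

Private online convex optimization was introduced by Jain et al. (2012). Tree-based aggregation gives regret $\widetilde O(\sqrt T/\epsilon)$ in fixed dimension under pure DP (Smith & Thakurta, 2013), and $\widetilde O(d^{1/4}\sqrt{T/\epsilon})$ under approximate DP (Kairouz et al., 2021). For losses fixed in advance, the price of privacy can be additive. Agarwal & Singh (2017) show this for linear losses, and Asi et al. (2026) obtain $\widetilde O(d^2\sqrt T+d^5/\epsilon)$ for Lipschitz losses.

Asi et al. (2023) separate oblivious from adaptive adversaries for private prediction from experts. Li et al. (2024) distinguish adaptive adversaries according to whether they see the current decision. The closest precursor of our lower bounds is due to Cummings et al. (2016), who show that a trader reacting to noisy prices can force an unbounded loss on a private cost-function market maker. Our proofs also use group privacy, as in packing arguments (Hardt & Talwar, 2010), and the martingale of posteriors from repeated games with incomplete information (Aumann & Maschler, 1995).

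### 2.2. General D-OCO with $n\ge2$

Without privacy, Wan et al. (2024) establish the rate $\widetilde\Theta(n\rho^{-1/4}\sqrt T)$, and our network term follows their delay argument. We state it through the diameter so that it is tight on every graph. Note that $D=O(\rho^{-1/2}\log n)$, since that many steps of accelerated gossip carry information between any two nodes. With privacy, Li et al. (2018) protect each round separately, and Wang et al. (2025) protect the whole horizon. Table 1 gives a comparison.

*Table 1. Regret bounds. Here $\Lambda=d/\epsilon$, and $\kappa\in[1,n]$ is defined in (1). All rows but the first are for $(\epsilon,0)$-DP.*

| Reference | Losses | Adversary | Regret | Restriction |
|---|---|---|---|---|
| Wan et al. (2024) | convex | any | $\widetilde O(n\rho^{-1/4}\sqrt T)$ | not private |
| Wang et al. (2025) | convex | any | $\widetilde O(n(\rho^{-1/4}+\Lambda\rho^{1/4})\sqrt T)$ | |
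| Theorem 3.6 | linear | audience $k$ | $\Omega(n\sqrt{DT}+\sqrt{k\Lambda T})$ | ball, $T\ge\Lambda$ |
| Theorem 3.8 | convex | audience $k$ | $O(n\sqrt{DT}+\sqrt{k\Lambda T})$ | long horizon (3) |
| Theorems 3.7, 3.9 | linear | local | $\widetilde\Theta(n\sqrt{DT}+\sqrt{\kappa\Lambda T})$ | ball, $T\ge\Lambda/n$ |

## 3. Main Results

We describe the model, state the lower bounds, and then present the algorithms that match them. Proofs are in the appendices. Throughout, $T\ge\max\{3,D\}$, the norm $\|\cdot\|$ is Euclidean, $\|v\|_A^2=v^\top Av$, and $O,\Omega,\Theta$ hide only absolute constants.

### 3.1. Assumptions and Definitions

**Assumption 3.1.** The set $\mathcal K$ is closed and convex, contains $0$, and lies in the unit ball.

**Assumption 3.2.** Each $f_{t,j}$ is convex and $1$-Lipschitz on $\mathcal K$, and is revealed in full to learner $j$.

**Assumption 3.3.** The graph is connected, with $n\ge2$ nodes and diameter $D$. Neighbors exchange messages once after each round, and the adversary does not see these messages.

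**Remark.** For radius $R$ and Lipschitz constant $G$, all regret bounds are multiplied by $GR$. As in Wang et al. (2025), the links are trusted and only the decisions must be private. Our lower bounds allow arbitrary messages and shared randomness.

**Definition 3.4.** Fix visibility sets $V_1,\dots,V_n\subseteq[n]$. An *adversary* specifies each $f_{t,j}$ as a measurable function of a data item $z_{t,j}$, of all decisions made before round $t$, and of $(x_i(t))_{i\in V_j}$. The *audience* of learner $i$ is $\{j:i\in V_j\}$, and the *audience size* $k$ is the largest cardinality of an audience. The adversary is *local* if $V_j=\{j\}$ for all $j$.

The following definition extends that of Asi et al. (2023) to these adversaries.

**Definition 3.5.** An algorithm is $(\epsilon,0)$-DP if, for every adversary with the given visibility sets, replacing one data item changes the probability of any event concerning $(x_i(t))_{i,t}$ by a factor of at most $e^\epsilon$.

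We write $\mathcal R$ for the worst-case regret of an algorithm, that is, the supremum of $\mathbb E[R_{T,i}]$ over these adversaries, their data, and $i\in[n]$.

### 3.2. Our Lower Bounds

**Theorem 3.6.** *Let $\mathcal K$ be the unit ball. For any graph and any visibility sets with audience size $k$, every $(\epsilon,0)$-DP algorithm satisfies, already on linear losses,*
$$\mathcal R=\Omega\big(n\sqrt{DT}+\min\{kT,\sqrt{k\Lambda T}\}\big).$$
*If all learners always play the same decision, this bound holds with $k=n$ against the local adversary.*

**Remark.** The privacy term does not use the network. In particular, the second statement gives $\Omega(\min\{nT,\sqrt{n\Lambda T}\})$ for a central server that receives all losses instantly and deploys one model.

When the learners may disagree, the local adversary can still do better than attacking one of them. Define
$$\kappa=\min\Big\{n,\ \max\big\{1,(n^2\Lambda^3/T)^{1/5}\big\}\Big\}.\tag{1}$$

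**Theorem 3.7.** *Let $\mathcal K$ be the unit ball and $T\ge\Lambda/n$. Against the local adversary, every $(\epsilon,0)$-DP algorithm satisfies, already on linear losses,*
$$\mathcal R=\Omega\big(n\sqrt{DT}+\sqrt{\kappa\Lambda T}\big).$$

**Remark.** The privacy term equals $\sqrt{n\Lambda T}$ for $T\le(\Lambda/n)^3$, equals $\sqrt{\Lambda T}$ for $T\ge n^2\Lambda^3$, and equals $(n\Lambda^4T^2)^{1/5}$ in between. If $\Lambda\ge n^2D$, it dominates the network term in all three regimes.

### 3.3. Our Algorithm for Convex Losses

Consider gradient descent with step size $1/h$ that collects gradients in a buffer and releases their noisy sum with probability $p$ in each round. A small $p$ adds little noise. However, a buffer with sum $S$ costs about $\|S\|^2/h$ in regret, because the decision stood still while the buffer filled.

To recover this cost, $m$ random scouts play each update one round early, magnified by a factor of order $n/(mp)$. In expectation, every learner then follows the buffer in every round. No additional information is released, and only the audiences of the scouts can react to the noise in time. This is importance weighting, as in label-efficient prediction (Cesa-Bianchi et al., 2005), applied to decisions instead of losses.

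The magnified point may leave $\mathcal K$, so we extend each loss to $\mathbb R^d$ by $\tilde f(x)=\min_{v\in\mathcal K}\{f(v)+\|x-v\|\}$. This standard extension is convex, is $1$-Lipschitz, and equals $f$ on $\mathcal K$. Since the Euclidean projection $\Pi$ onto $\mathcal K$ is nonexpansive, it also satisfies $f(\Pi x)\le\tilde f(x)$. Let $\nabla\tilde f$ be its minimum-norm subgradient, and put $F_t=\sum_j\tilde f_{t,j}$ and $\nabla F_t=\sum_j\nabla\tilde f_{t,j}$. For the common point $b_t$ and the scout point $y_t$, define
$$g_t=\nabla F_t(b_t),\qquad\Delta_t=\nabla F_t(y_t)-g_t,\qquad\bar g_t=g_t+\Delta_t/2.$$
Thus $\|\bar g_t\|\le n$ and $\|\Delta_t\|\le2n$.

---

**Algorithm 1** Private descent with scouts

1. **Input:** $p\in(0,1]$, $m\in\{0,\dots,n\}$, $h>0$, and an update rule that maintains a matrix $A_t\succeq hI$.
2. Set $\tau=2D$, $b_1=0$ and $\alpha=12n/(mp)$, with $\alpha=0$ if $m=0$.
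3. In rounds $t\le\tau$, all learners play $y_t=b_t=0$. Set $S_t=0$ and $\beta_t=\phi_t=0$.
4. **For** $t=\tau+1,\dots,T$:
   - Set $S_t=(1-\phi_{t-1})S_{t-1}+\bar g_{t-\tau}$.
   - Set $\hat S_t=S_t+\nu_t$, where $\nu_t$ has independent Laplace coordinates of scale $4\sqrt d/\epsilon$.
   - Draw $\beta_t\sim\mathrm{Bernoulli}(p)$ and a uniformly random cyclic interval $I_t\subseteq[n]$ of length $m$.
   - Set $y_t=b_t-\alpha\beta_tA_t^{-1}\hat S_t$. Learners in $I_t$ play $\Pi y_t$, and the others play $b_t$.
   - Set $\phi_t=\beta_t$. If $\phi_t=1$, obtain $(b_{t+1},A_{t+1})$ from the update rule. In all other rounds, $b$ and $A$ are unchanged.

---

**Remark.** The root of a breadth-first spanning tree runs Algorithm 1. Partial sums of the two subgradients reach it in $D$ exchanges. The points $b_t,y_t$ and the first index of $I_t$ reach everyone in $D$ more. With pipelining, the delay $\tau$ suffices, and each edge carries $O(d)$ numbers per round. Unlike PD-FTGL, this is not a gossip protocol.

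For convex losses, we start from $A_1=hI$ and use the update
$$b_{t+1}=\operatorname*{argmin}_{x\in\mathcal K}\ \langle\hat S_t,x\rangle+\tfrac12\|x-b_t\|_{A_t}^2.\tag{2}$$
A kink between $b_t$ and $y_t$ can erase the scouts' gain. But it also gives curvature in the direction $\Delta_t$, which we use as in the online Newton step (Hazan et al., 2007). Set
$$Q=\tau+\lceil\sqrt d\,T^{1/4}\rceil,\qquad\lambda=1/(8nQ),$$
and group the updates into phases of $Q$ updates each. For a complete phase $r$, let $M_r$ be the sum of $\Delta_t\Delta_t^\top$ over its update rounds. Let $W_r$ have independent Laplace entries of scale $32n\Lambda$, and let $\hat M_r$ be the Frobenius projection of $M_r+W_r$ onto $\{M=M^\top:0\preceq M\preceq4n^2QI\}$. The *curvature rule* uses $A_t=C_r$ during phase $r$, where
$$C_1=C_2=hI,\qquad C_{r+2}=C_{r+1}+\lambda\hat M_r.$$
Since $Q\ge\tau$, the root knows $M_r$ by the time it is needed.

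**Theorem 3.8.** *Under Assumptions 3.1–3.3, Algorithm 1 with update (2) is $(\epsilon,0)$-DP for all visibility sets in both of the following configurations.*

*(i) With $m=0$, $A_t=hI$, $p=\min\{1,n/\Lambda\}$ and $h=\sqrt{(n^2D+n\Lambda)T}$, it ensures $\mathcal R=O(n\sqrt{DT}+\sqrt{n\Lambda T})$.*

*(ii) Let the audience size be $k$, let $\Gamma=n^2D+k\Lambda$, and suppose that*
$$T/\ln^4T\ \ge\ n^8d^6(1+\Lambda/n)^{16}.\tag{3}$$
*With $m=1$, the curvature rule, $p=\min\{1,n/\Lambda,\Gamma/\Lambda^2\}$ and $h=\sqrt{\Gamma T}$, it ensures*
$$\mathcal R=O\big(n\sqrt{DT}+\sqrt{k\Lambda T}\big).$$

**Remark.** Condition (3) implies $T\ge\Lambda$, so part (ii) matches Theorem 3.6 up to a constant for every $k\in\{0,\dots,n\}$. On graphs with $D=\Theta(\rho^{-1/2})$ and for such horizons, the threshold for free privacy is therefore $\epsilon=\Theta(kd\sqrt\rho/n^2)$, compared with the sufficient condition $\epsilon=\Omega(d\sqrt\rho)$ of Wang et al. (2025). The exponents in (3) are large and have not been optimized. Theorem 3.7 shows that some polynomial condition is necessary.

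### 3.4. Our Algorithm for Linear Losses

For shorter horizons, the magnified step of one scout no longer fits inside $\mathcal K$. More scouts need less magnification but have a larger audience, and the best compromise is $m\approx\kappa$.

We make two changes on the unit ball. First, as in Abernethy et al. (2008), we keep the random decisions inside the Dikin ellipsoid of a barrier. Let $\psi(x)=-\ln(1-\|x\|^2)$, with Bregman divergence $B_\psi$, and use
$$A_t=h\nabla^2\psi(b_t),\qquad b_{t+1}=\operatorname*{argmin}_{\|x\|<1}\ \langle\hat S_t,x\rangle+hB_\psi(x,b_t).\tag{4}$$
Second, we empty large buffers early with the sparse vector technique (Dwork & Roth, 2014). Let $\sigma=\sqrt{32}\Lambda$ and $\ell=\ln(3dT^2)$. An *alarm* occurs in round $t>\tau$ if
$$\sqrt h\,\|S_t\|_{A_t^{-1}}+\mathrm{Lap}(16/\epsilon)\ \ge\ \sigma+24\ell/\epsilon+\mathrm{Lap}(8/\epsilon).$$
The left noise is fresh in each round, and the right noise is redrawn after each update. We set $\phi_t=1$ if $\beta_t=1$ or an alarm occurs.

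**Theorem 3.9.** *Let $\mathcal K$ be the unit ball, the losses linear, and the adversary local. There is an $(\epsilon,0)$-DP algorithm with*
$$\mathcal R=O\Big(\ln^2(dT)\big(n\sqrt{DT}+\sqrt{\kappa\Lambda T}\big)\Big).$$
*If $\Lambda<n$ or $\kappa=n$, it is the algorithm of Theorem 3.8(i). Otherwise it is the variant above, with $m=\lceil\kappa\rceil$, $p=m/\Lambda$ and $h=\sqrt{(n^2D+m\Lambda)T}+720\ell n\Lambda^2/m^2$.*

**Remark.** Hence all three regimes of Theorem 3.7 are tight for linear losses, up to the factor $\ln^2(dT)$.

## 4. Conclusion and Future Work

Over long horizons, the price of pure privacy in D-OCO is set by the number of sites that can react to a current decision. Against a local adversary, attaining that price can require the learners to disagree. Several questions remain. For general convex losses, we do not know the minimax regret at all horizons below (3). Our guarantees hold in expectation, and our algorithms are not projection-free. We also have not treated strongly convex losses.

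## A. Proof of Theorem 3.6

We identify a linear loss with its gradient. If $g_t$ is the global gradient, then $R_{T,i}=\sum_t\langle g_t,x_i(t)\rangle+\|\sum_tg_t\|$. It suffices to use random data. Losses that we do not specify are zero.

**The network term.** Every node is at distance at least $L=\lceil D/2\rceil$ from one of the two ends of a diameter. Hence some learner $i$ has at least $n/2$ nodes that far away. In each complete block of $L$ rounds, give these nodes a common fixed unit vector multiplied by a fresh random sign. The sign cannot reach $i$ within its block, so $i$ has expected loss zero. Khintchine's inequality gives
$$\mathcal R=\Omega\big(nL\sqrt{\lfloor T/L\rfloor}\big)=\Omega(n\sqrt{DT}).\tag{5}$$

**Hidden directions.** Now fix positive integers $s\le n$ and $L\le T$ with $sL\le\Lambda/8$. Form $B=\lfloor T/L\rfloor$ epochs of length $L$, and draw independent uniform secrets $\xi_1,\dots,\xi_B\in\{\pm1/\sqrt d\}^d$. During epoch $e$, all data items contain $\xi_1,\dots,\xi_{e-1}$. Only those of $s$ fixed sites, the *carriers*, also contain $\xi_e$.

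For $t$ in epoch $e=e(t)$, let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_{e-1}$ and all decisions up to round $t$. Define $\mathcal F_t^-$ in the same way, without the decisions of round $t$. Sums over $t$ in this appendix and the next range over these epochs.

**Lemma A.1.** *Consider any adversary with such data, and any $\sigma$-fields $\mathcal F_t^-\subseteq\mathcal G_t\subseteq\mathcal F_t$. Then $\|\mathbb E[\xi_{e(t)}\mid\mathcal G_t]\|\le1/2$ almost surely, and*
$$\mathbb E\Big\|\sum_t\big(\xi_{e(t)}-\mathbb E[\xi_{e(t)}\mid\mathcal G_t]\big)\Big\|\ge\frac{\sqrt{LT}}{51}.$$

*Proof.* Fix the earlier secrets. Changing $\xi_e$ changes at most $sL$ of the data items that can affect decisions up to round $t$. By group privacy and Bayes' rule, each value of $\xi_e$ has probability at most $\exp(\epsilon sL)2^{-d}$ given $\mathcal F_t$. Let $\mu$ be the posterior mean. Jensen's inequality and $\cosh x\le\exp(x^2/2)$ give, for every vector $a$,
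$$\langle a,\mu\rangle\le\epsilon sL+\|a\|^2/(2d).$$
Taking $a=d\mu$ yields $\|\mu\|^2\le2sL/\Lambda\le1/4$. Conditioning on $\mathcal G_t$ preserves this bound.

Let $Z_e$ be the part of the sum that belongs to epoch $e$. The $Z_e$ are martingale differences, and $L/2\le\|Z_e\|\le c$ with $c=3L/2$. Their partial sums $Y_e$ thus satisfy $eL^2/4\le\mathbb E\|Y_e\|^2\le ec^2$. Expanding the fourth power gives
$$\mathbb E\|Y_{e+1}\|^4\le\mathbb E\|Y_e\|^4+8c^2\,\mathbb E\|Y_e\|^2+3c^4,$$
so $\mathbb E\|Y_B\|^4\le4B^2c^4$. By Hölder's inequality,
$$\mathbb E\|Y_B\|\ge\frac{(\mathbb E\|Y_B\|^2)^{3/2}}{(\mathbb E\|Y_B\|^4)^{1/2}}\ge\frac{L\sqrt B}{36}.$$
Finally, $B\ge T/(2L)$. ∎

The adversaries below are defined by induction on $t$, using conditional expectations that depend only on the rules for earlier rounds. On null histories, we choose versions that obey the stated norm bounds.

**The privacy term.** If $k=0$ or $\Lambda<8k$, then (5) suffices. Otherwise, take a learner $i$ with an audience of size $k$, make its members the carriers, and set $L=\min\{T,\lfloor\Lambda/(8k)\rfloor\}$. Let $\mathcal G_t$ be generated by $\mathcal F_t^-$ and $x_i(t)$. Each carrier uses the gradient
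$$\tfrac23\big(\xi_{e(t)}-\mathbb E[\xi_{e(t)}\mid\mathcal G_t]\big),$$
which it can compute and which has norm at most $1$. Since $x_i(t)$ is $\mathcal G_t$-measurable, learner $i$ has expected loss zero. Lemma A.1 gives $\mathcal R=\Omega(k\sqrt{LT})=\Omega(\min\{kT,\sqrt{k\Lambda T}\})$.

If the learners always agree, site $j$ can read $x_j(t)$ in place of $x_i(t)$. The same construction with $n$ carriers is then local. ∎

## B. Proof of Theorem 3.7

If $\Lambda<n$, then (5) suffices, so assume $\Lambda\ge n$. From (1) and $T\ge\Lambda/n$,
$$1\le\Lambda/\kappa\le\max\big\{\Lambda/n,\ ((\Lambda/n)^2T)^{1/5}\big\}\le T.$$
If $\kappa<50$, then $T\ge\Lambda/50$, and Theorem 3.6 with $k=1$ suffices. Otherwise, use the construction of Appendix A with $s=\lfloor\kappa/50\rfloor$, $L=\lfloor\Lambda/\kappa\rfloor$, and carriers $1,\dots,s$.

Let $\bar x_t=\frac1n\sum_jx_j(t)$, and define
$$\mu_t=\mathbb E[\xi_{e(t)}\mid\mathcal F_t],\qquad\mu_t^-=\mathbb E[\xi_{e(t)}\mid\mathcal F_t^-],\qquad\delta_t=\bar x_t-\mathbb E[\bar x_t\mid\mathcal F_t^-].$$
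Site $j$ uses the gradient
$$\tfrac13\mathbf 1\{j\le s\}\big(\xi_{e(t)}-\mu_t^-\big)+\tfrac14\big(x_j(t)-\mathbb E[\bar x_t\mid\mathcal F_t^-]\big).$$
This adversary is local, and each gradient has norm at most $1$. The global gradient is $g_t=\frac s3(\xi_{e(t)}-\mu_t^-)+\frac n4\delta_t$. By conditioning and Young's inequality,
$$\mathbb E\langle g_t,\bar x_t\rangle=\frac s3\mathbb E\langle\mu_t-\mu_t^-,\delta_t\rangle+\frac n4\mathbb E\|\delta_t\|^2\ \ge\ \frac n8\mathbb E\|\delta_t\|^2-\frac{2s^2}{9n}\mathbb E\|\mu_t-\mu_t^-\|^2.$$

Within an epoch, $\mu_t-\mu_t^-$ are the increments of a martingale that starts at $0$ and has norm at most $1/2$. Their second moments therefore sum to at most $1/4$. With $V=\sum_t\mathbb E\|\delta_t\|^2$, we obtain
$$\sum_t\mathbb E\langle g_t,\bar x_t\rangle\ge\frac n8V-\frac{s^2T}{18nL}.$$
The $\delta_t$ are also martingale differences, so Lemma A.1 with $\mathcal G_t=\mathcal F_t^-$ gives
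$$\mathbb E\Big\|\sum_tg_t\Big\|\ge\frac{s\sqrt{LT}}{153}-\frac n4\sqrt V.$$
The sum of the two left sides is the average regret of the learners. Since $V-2\sqrt V\ge-1$,
$$\mathcal R\ge\frac{s\sqrt{LT}}{153}-\frac{s^2T}{18nL}-\frac n8.$$

We have $L\ge\Lambda/(2\kappa)$ and $\kappa^5\le n^2\Lambda^3/T$. The ratio of the second term to the first is thus
$$\frac{8.5\,s\sqrt T}{nL^{3/2}}\le\frac{8.5\cdot2^{3/2}}{50}\cdot\frac{\kappa^{5/2}\sqrt T}{n\Lambda^{3/2}}<\frac12.$$
As $s\ge\kappa/100$, it follows that $\mathcal R+n/8=\Omega(\sqrt{\kappa\Lambda T})$. By (5), $n=O(\mathcal R)$, which completes the proof. ∎

## C. Proof of the Privacy Guarantees in Theorems 3.8 and 3.9

Fix an adversary with arbitrary visibility sets, and two data sets that differ only at $(t_0,j_0)$. Condition on all $(\beta_t,I_t)$, which are independent of the data. Call the following values *releases*: the vectors $\hat S_t$ with $\phi_t=1$, the matrices $M_r+W_r$, and the alarm bits. The variables $b_t,y_t,A_t$ and all decisions are functions of the releases made so far.

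Fix the values of the releases. Every loss other than $f_{t_0,j_0}$ is then the same under the two data sets, and so are the points where subgradients are taken. In the likelihood of the releases, only the following factors can differ.

- One released buffer contains $\bar g_{t_0}$, which changes by at most $2$ in Euclidean norm and $2\sqrt d$ in $\ell_1$ norm. Its Laplace density changes by a factor of at most $e^{\epsilon/2}$.
- Under the curvature rule, $\Delta_{t_0}$ changes by at most $4$. Hence one $M_r$ changes by at most $16n$ in Frobenius norm, and by at most $16nd$ in entrywise $\ell_1$ norm. This contributes at most $e^{\epsilon/2}$.
- With alarms, one run of tests between consecutive updates is affected. Its queries have sensitivity $2$, since $A_t\succeq hI$. AboveThreshold with sensitivity $c$, threshold noise of scale $2c/\epsilon'$ and query noise of scale $4c/\epsilon'$ is $(\epsilon',0)$-DP (Dwork & Roth, 2014, Theorem 3.23). This contributes at most $e^{\epsilon/2}$.

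No configuration uses both the curvature rule and alarms. The likelihood ratio is therefore at most $e^\epsilon$, and the decisions are private by post-processing. ∎

## D. Proof of the Regret Bounds in Theorem 3.8

Note that $\mathbb E\|\nu_t\|^2=\sigma^2=32\Lambda^2$. For a possibly random comparator $u\in\mathcal K$, define
$$N=\sum_t\phi_t,\qquad\mathcal E=\sum_t\phi_t\|S_t\|_{A_t^{-1}}^2,\qquad\hat{\mathcal E}=\sum_t\phi_t\|\hat S_t\|_{A_t^{-1}}^2,\qquad\mathcal P=\sum_t\|b_{t+1}-b_t\|,$$
$$U=\sum_t\phi_t\langle\hat S_t,b_t-u\rangle,\qquad K=\sum_t|\langle\Delta_t,b_t-u\rangle|,$$
$$J=\sum_t\langle\Delta_t,y_t-b_t\rangle,\qquad X_i=\sum_{t>\tau}\mathbf 1\{i\in I_t\}\langle g_t,y_t-b_t\rangle.$$
Each gradient enters at most one released buffer, so $\sum_t\phi_t\|S_t\|\le nT$. By strong convexity, both (2) and (4) move $b_t$ by at most $\|\hat S_t\|/h$. Moreover, $\nu_t$ is centered and independent of $(S_t,A_t,b_t,\phi_t)$. Hence
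$$\mathbb E\hat{\mathcal E}\le\mathbb E\mathcal E+\frac{\sigma^2\mathbb EN}h,\qquad\mathbb E\mathcal P\le\frac{nT+\sigma\mathbb EN}h.\tag{6}$$

The next two lemmas hold with or without alarms. Like (6), they use only that the $\nu_t$ are fresh and centered, with second moment at most $\sigma^2$. The first decomposes the regret, and the second shows that the scouts pay for $\mathcal E$.

**Lemma D.1.** *For every learner $i$,*
$$\mathbb E\sum_t\big(f_t(x_i(t))-f_t(u)\big)\le\mathbb E\Big[U-\frac K2+X_i+2J+n\tau\mathcal P\Big]+\sigma\sqrt{\mathbb EN}+2n\Big(\tau+\frac1p\Big).$$

**Lemma D.2.** *If $m\ge1$ and the audience size is $k$, then for every learner $i$,*
$$\mathbb EX_i\le-3\,\mathbb E\mathcal E+O\Big(\frac Th\Big(n^2D+\frac{k^2m^2}p+p\Lambda^2\Big)\Big).$$

In both parts of the theorem, $\mathbb EN\le pT$, $p\Lambda\le n$, and $p\Lambda^2T\le h^2$. Consequently, $n\tau\mathbb E\mathcal P$, $\sigma\sqrt{\mathbb EN}$, $\sigma^2\mathbb EN/h$ and $n\tau$ are all $O(h)$. The projected step (2) satisfies the standard inequality
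$$\langle\hat S_t,b_t-u\rangle\le\tfrac12\|b_t-u\|_{A_t}^2-\tfrac12\|b_{t+1}-u\|_{A_t}^2+\tfrac12\|\hat S_t\|_{A_t^{-1}}^2.\tag{7}$$
Let $u$ be a best decision in hindsight.

**Part (i).** Here $X_i=J=K=0$, and (7) gives $U\le(h+\hat{\mathcal E})/2$. The number of gradients in $S_t$ is dominated by a geometric variable with second moment at most $2/p^2$. Thus $\mathbb E\mathcal E\le2n^2T/(ph)=O(h)$. If $\Lambda\le nT$, then also $n/p\le h$, and Lemma D.1 gives regret $O(h)$. If $\Lambda>nT$, the trivial bound $2nT$ is already $O(h)$.

**Part (ii).** Since $k\le n$, the choice of $p$ gives
$$k^2/p\le\max\{k^2,\ k^2\Lambda/n,\ k^2\Lambda^2/\Gamma\}\le\Gamma.$$
So Lemma D.2 yields $\mathbb EX_i\le-3\mathbb E\mathcal E+O(h)$.

Projection is nonexpansive, so $\|\hat M_r-M_r\|_F\le\|W_r\|_F$, and $\mathbb E\|W_r\|_F\le46nd\Lambda$. The number of complete phases is independent of the $W_r$ and has mean at most $pT/Q$. Summing over these phases,
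$$\lambda\,\mathbb E\sum_r\|W_r\|_F\le\frac{6ndT}{Q^2}\le6n\sqrt T\le6h.\tag{8}$$

*Bounding $U$.* Let $w_r$ be the common point at the moment when $\lambda\hat M_r$ is added, which is the end of phase $r+1$. Summing (7) gives
$$U\le\frac h2+\frac{\hat{\mathcal E}}2+\frac\lambda2\sum_r\|w_r-u\|_{\hat M_r}^2,$$
where the sum is over the matrices actually added. For an update round $t$ in phase $r$,
$$\langle\Delta_t,w_r-u\rangle^2\le4n|\langle\Delta_t,w_r-u\rangle|\le4n|\langle\Delta_t,b_t-u\rangle|+8n^2\|w_r-b_t\|.$$
Each step of $b$ lies between $b_t$ and $w_r$ for at most $2Q$ update rounds $t$. Therefore
$$\frac\lambda2\sum_r\|w_r-u\|_{\hat M_r}^2\le2\lambda nK+8\lambda n^2Q\,\mathcal P+2\lambda\sum_r\|W_r\|_F.$$
Since $2\lambda n\le1/2$ and $8\lambda n^2Q=n$, (8) gives $\mathbb E[U-K/2]\le\frac12\mathbb E\hat{\mathcal E}+O(h)$.

*Bounding $J$.* We have $\Delta_t=0$ outside update rounds, and Young's inequality gives
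$$2J\le\hat{\mathcal E}+\alpha^2\sum_t\|\Delta_t\|_{A_t^{-1}}^2.$$
Because $\lambda\hat M_r\preceq(n/2)I\preceq(h/2)I$, we have $C_{r+2}\preceq2C_r$. By concavity of $\ln\det$, a complete phase $r$ contributes
$$\operatorname{tr}(C_r^{-1}M_r)\le2\operatorname{tr}(C_{r+2}^{-1}\hat M_r)+\frac{\sqrt d}h\|W_r\|_F\le\frac2\lambda\ln\frac{\det C_{r+2}}{\det C_{r+1}}+\frac{\sqrt d}h\|W_r\|_F$$
to the last sum. The logarithms telescope to at most $d\ln(1+T)$. An incomplete phase contributes at most $4n^2Q/h\le1/\lambda$. With (8), this yields
$$\mathbb E\sum_t\|\Delta_t\|_{A_t^{-1}}^2=O(d\lambda^{-1}\ln T)=O(ndQ\ln T).$$

Now $1/p\le(1+\Lambda/n)^2$, so (3) implies $T^{1/4}\ge n^2d^{3/2}p^{-2}\ln T$. In particular, $Q=O(\sqrt d\,T^{1/4})$ and $n/p=O(h)$. As $\alpha=12n/p$,
$$\mathbb E[2J]\le\mathbb E\hat{\mathcal E}+O\big(n^3p^{-2}d^{3/2}T^{1/4}\ln T\big)\le\mathbb E\hat{\mathcal E}+O(n\sqrt T).$$

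Substituting these bounds into Lemma D.1 and using (6),
$$\mathbb E[R_{T,i}]\le\tfrac32\mathbb E\hat{\mathcal E}-3\mathbb E\mathcal E+O(h)\le O(h).\qquad∎$$

## E. Proof of Lemma D.1

Let $J_t=\langle\Delta_t,y_t-b_t\rangle$, which is nonnegative by convexity. The subgradient inequality at $b_t$ gives $F_t(b_t)-F_t(u)\le\langle g_t,b_t-u\rangle$. The inequality at $y_t$, together with $F_t(y_t)\ge F_t(b_t)+\langle g_t,y_t-b_t\rangle$, gives
$$F_t(b_t)-F_t(u)\le\langle g_t+\Delta_t,b_t-u\rangle+J_t.$$
Taking the smaller of the two inner products,
$$f_t(b_t)-f_t(u)\le\langle\bar g_t,b_t-u\rangle-\tfrac12|\langle\Delta_t,b_t-u\rangle|+J_t.$$
A scout additionally pays
$$f_t(\Pi y_t)-f_t(b_t)\le F_t(y_t)-F_t(b_t)\le\langle g_t,y_t-b_t\rangle+J_t.$$
So the regret against $u$ is at most $\sum_t\langle\bar g_t,b_t-u\rangle-K/2+X_i+2J$.

Let $t^*$ be the last update round, or $\tau$ if there is none. The common point does not move between the round in which a gradient enters the buffer and the round in which that buffer is released. Hence
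$$\sum_{t\le t^*-\tau}\langle\bar g_t,b_{t+\tau}-u\rangle=\sum_t\phi_t\langle S_t,b_t-u\rangle=U-\sum_t\phi_t\langle\nu_t,b_t\rangle+\Big\langle\sum_t\phi_t\nu_t,u\Big\rangle.$$
The middle term on the right has mean zero. The last has mean at most $\mathbb E\|\sum_t\phi_t\nu_t\|\le\sigma\sqrt{\mathbb EN}$, by orthogonality of martingale differences.

Replacing $b_{t+\tau}$ by $b_t$ on the left costs at most $n\tau\mathcal P$. Each of the remaining $T-t^*+\tau$ rounds costs at most $2n$. Finally, $\Pr[T-t^*\ge r]\le(1-p)^r$ for $r\ge1$, so $\mathbb E[T-t^*]\le1/p$. ∎

## F. Proof of Lemma D.2

Put $v_t=A_t^{-1}S_t$ and $q_t=\|S_t\|_{A_t^{-1}}^2$, so that $h\|v_t\|^2\le q_t$. Let $\mathcal H_t$ contain the data and all randomness belonging to rounds before $t$. Let $g_t^0$ be the value that $g_t$ would take if every learner played $b_t$. Both $g_t^0$ and $v_t$ are $\mathcal H_t$-measurable.

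At most $km$ sites see a scout, so $\|g_t-g_t^0\|\le2km$. This is the only place where the audience size is used. For $t>\tau$, the event $\{\beta_t=1,\ i\in I_t\}$ has probability $pm/n=12/\alpha$ and is independent of $(\mathcal H_t,\nu_t)$. Since $v_t=0$ for $t\le\tau$, it follows that
$$\mathbb EX_i\le12\,\mathbb E\sum_t\Big(-\langle g_t^0,v_t\rangle+2km\|v_t\|+\frac{2km\sigma}h\Big).\tag{9}$$

For the last two terms, we use
$$2km\|v_t\|\le\frac{pq_t}4+\frac{4k^2m^2}{ph},\qquad2km\sigma\le\frac{k^2m^2}p+p\sigma^2,$$
together with $p\,\mathbb E\sum_tq_t=\mathbb E\sum_t\beta_tq_t\le\mathbb E\mathcal E$.

For the first term, recall that $A_t$ changes only when the buffer is emptied. Expanding the square gives, for $t>\tau$,
$$q_t-(1-\phi_{t-1})q_{t-1}\le2\langle\bar g_{t-\tau},v_t\rangle.$$
Set $v_t=0$ for $t>T$. Summing, we get $\mathcal E\le2\sum_t\langle\bar g_t,v_{t+\tau}\rangle$.

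The sequence $v_t$ evolves by at most $T$ increments of norm at most $n/h$, and by resets to zero. Its total path length is therefore at most $2nT/h$, and replacing $v_{t+\tau}$ by $v_t$ changes the last sum by at most $2n^2\tau T/h$. Moreover, $\bar g_t=g_t^0$ unless $\beta_t=1$. So replacing $\bar g_t$ by $g_t^0$ changes it by at most $2n\sum_t\phi_t\|v_t\|\le2n^2T/h$. Thus
$$\sum_t\langle g_t^0,v_t\rangle\ge\frac{\mathcal E}2-\frac{2n^2(\tau+1)T}h.$$
In (9), the coefficient of $\mathbb E\mathcal E$ is now $12(-\frac12+\frac14)=-3$, and the other terms are as claimed. ∎

## G. Proof of the Regret Bound in Theorem 3.9

If $\Lambda<n$ or $\kappa=n$, Theorem 3.8(i) gives the bound. Otherwise $m\le n\le\Lambda$, so $p\le1$.

The barrier $\psi$ is self-concordant, and $\nabla^2\psi\succeq2I$. For $\|b\|<1$, write $r=\|x-b\|_{\nabla^2\psi(b)}$. We use two facts (Nesterov, 2004, Theorems 4.1.5 and 4.1.7): if $r<1$, then $\|x\|<1$; and if $\|x\|<1$, then $B_\psi(x,b)\ge r-\ln(1+r)$.

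Draw all Laplace variables in advance, of which there are at most $(d+2)T$. With probability at least $1-1/T$, each has magnitude at most $\ell$ times its scale. The complementary event adds at most $2n$ to the expected regret, so we condition on this event. The variables remain independent and symmetric, with no larger variance, so (6) and Lemmas D.1 and D.2 still apply.

**Alarms.** An alarm now implies $\sqrt h\|S_t\|_{A_t^{-1}}\ge\sigma$, and in particular $\|S_t\|\ge\sigma$. The number of alarms is thus at most $\min\{h\mathcal E/\sigma^2,\ nT/\sigma\}$. With (6) and $p\sigma\le6n$, we obtain
$$\frac{\sigma^2\mathbb EN}h\le\mathbb E\mathcal E+\frac{p\sigma^2T}h\le\mathbb E\mathcal E+O(h),\qquad n\tau\,\mathbb E\mathcal P\le\frac{8n^2\tau T}h=O(h).\tag{10}$$

**Feasibility.** In a round without an alarm, $\sqrt h\|S_t\|_{A_t^{-1}}\le\sigma+48\ell/\epsilon$. The next gradient increases this quantity by at most $n$, and $\|\nu_t\|\le4\ell\Lambda$. Therefore, in every round $t>\tau$,
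$$a_t:=\frac{\|\hat S_t\|_{A_t^{-1}}}{\sqrt h}\le\frac{\sigma+48\ell/\epsilon+n+4\ell\Lambda}h\le\frac{59\ell\Lambda}h.$$
Since $\alpha=12n\Lambda/m^2$, the choice of $h$ gives $\|y_t-b_t\|_{\nabla^2\psi(b_t)}\le\alpha a_t<1$. Both $b_t$ and $y_t$ thus lie in the open ball, where $F_t$ is linear. Hence $\Delta_t=0$ and $J=K=0$. Also $a_t<1/\alpha\le1/2$.

**The common point.** In an update round, the optimality condition for (4) gives
$$\langle\hat S_t,b_t-u\rangle=hB_\psi(u,b_t)-hB_\psi(u,b_{t+1})+\langle\hat S_t,b_t-b_{t+1}\rangle-hB_\psi(b_{t+1},b_t).$$
The last two terms together are at most
$$h\sup_{r\ge0}\{a_tr-r+\ln(1+r)\}=h\big(-a_t-\ln(1-a_t)\big)\le ha_t^2=\|\hat S_t\|_{A_t^{-1}}^2.$$
Let $u$ be a best decision in hindsight multiplied by $1-1/T$. This costs at most $n$ in regret and ensures $B_\psi(u,0)\le\ln T$. So $U\le h\ln T+\hat{\mathcal E}$.

**Conclusion.** Lemma D.2 with $k=1$ and $p=m/\Lambda$ gives $\mathbb EX_i\le-3\mathbb E\mathcal E+O(h)$. In addition, $\sigma\sqrt{\mathbb EN}\le h+\sigma^2\mathbb EN/h$ and $n(\tau+1/p)=O(h)$. By Lemma D.1, (6) and (10),
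$$\mathbb E[R_{T,i}]\le h\ln T+\mathbb E\mathcal E+\frac{2\sigma^2\mathbb EN}h-3\mathbb E\mathcal E+O(h)\le O(h\ln T).$$
Finally, $\kappa<n$ implies $\kappa^5\ge n^2\Lambda^3/T$, and hence $n\Lambda^2/m^2\le\sqrt{\kappa\Lambda T}$. Since $m\le2\kappa$, we have $h=O\big(\ell(n\sqrt{DT}+\sqrt{\kappa\Lambda T})\big)$, which proves the theorem. ∎
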